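# Learning No-Shorting Mean–Variance Portfolios under Observed Regime Switching: Lower Bounds and the Exact Minimax Constant for Three or More Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much trajectory data is needed to learn the continuous-time no-shorting mean–variance portfolio in a Markov regime-switching market. Zhang, Li and Zhang (2026a) gave a reinforcement learning algorithm for this problem and left finite-sample guarantees open. We consider $m$ risky assets and $L$ observed regimes, with known volatilities and coefficients that are constant within each regime. The learner sees its own wealth in $N$ training episodes, during which it may sell short. Costs are normalized so that holding cash costs $1$. For $m\ge3$, we prove that the minimax expected excess cost is at most $m^2L/(N+1)$, without any bound on the horizon, the risk premia or the switching rates. Over markets with optimal cost at most $p$, it is asymptotic to $m^2(L-1+p)/N$. For $m,L\ge2$ and market prices of risk bounded by one, every learner needs order $e^T$ episodes in the worst case to come within a constant factor of the optimum over a horizon $T$. With one regime, $O(m^2)$ episodes suffice. Finally, for $L\ge2$ and a given Lagrange multiplier, learners that return a linear feedback policy have minimax expected excess cost $1$ for every $N$, although the optimal policy has this form.

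***Keywords:*** Continuous-time RL, Mean–variance portfolio optimization, No-shorting, Markov regime-switching, Minimax lower bound, Sample complexity

## 1. Introduction.

The mean–variance criterion of Markowitz (1952) was cast as a continuous-time linear-quadratic control problem by Zhou and Li (2000). Li, Zhou and Lim (2002) added the no-shorting constraint, Zhou and Yin (2003) added Markov regimes, and Hu, Shi and Xu (2022) treated both together. In these models the best Sharpe ratio of terminal wealth can grow exponentially with the horizon. The portfolios that achieve this growth depend on risk premia which an investor has to learn. This paper measures how much harder regime switching makes that task.

Reinforcement learning (RL) was brought to the continuous-time problem by Wang and Zhou (2020). Dai et al. (2025) showed that the mean of a suitable Gaussian policy solves Merton's problem exactly. Li, Wang and Zhou (2026) carried this idea to the no-shorting problem by constraining only the policy mean, and Wu et al. (2026) extended it to scalar linear-quadratic control. Quantitative guarantees are available for Black–Scholes markets: Dai et al. (2025) prove a convergence rate, and Huang, Jia and Zhou (2024) prove a sublinear regret bound for the Sharpe ratio.

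For regime-switching systems, learning methods were developed by Chen, Li and Saunders (2025) and by Zhang, Li and Zhang (2026b). The closest work is Zhang, Li and Zhang (2026a), cited below as ZLZ. They show that Gaussian exploration still recovers the no-shorting optimum when regimes switch, and they train a linear feedback policy on wealth, regime and action trajectories. Their conclusion asks for finite-sample guarantees. To our knowledge, no lower bound on such guarantees has been published for this model.

Since the optimal feedback gain in each regime ignores the transition rates, one might expect $L$ regimes to need about $L$ times as much data as one. The difficulty is that the optimal cost is an average of $e^{-A}$ over regime paths, where $A$ is the accumulated squared Sharpe ratio. A rare, unprofitable regime can therefore carry much of the risk while supplying almost none of the data, and no action makes it occur more often.

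A matching upper bound meets a second difficulty. Estimation errors also enter the cost through an exponential, so a long stay in a poorly sampled regime can be ruinous. A guarantee that is uniform in the horizon must control these stays without losing first-order efficiency.

We assume observed regimes, known volatilities, and coefficients that are constant within each regime. Training may use short sales. Let $\mathcal R_N(p)$ be the minimax expected excess cost after $N$ episodes, over markets with optimal cost at most $p$ and any initial regime law. Our contributions are as follows:

- We prove lower bounds for every learner (Theorems 3.2 and 3.3). In particular, for $m,L\ge2$ and market prices of risk bounded by one, a constant-factor approximation needs order $e^T$ episodes in the worst case. This holds even if an oracle rescales the learned portfolio. The hard markets contain a regime that is entered very rarely.

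- For $m\ge3$, we give an algorithm showing that $\mathcal R_N(p)\le m^2L/(N+1)$ and that
$$\lim_{N\to\infty}N\mathcal R_N(p)=m^2(L-1+p)$$
(Theorem 4.2). At Sharpe ratio $S$, where $p=1/(1+S^2)$, regime switching thus multiplies the asymptotic sample size by exactly $L+(L-1)S^2$.

- For $L\ge2$ and a given multiplier, we show that the policy class of ZLZ admits no such uniform guarantee on the expected cost (Theorem 5.1). For every $N$, its minimax excess cost is that of holding cash.

Several of our ideas come from other fields. Shrinking by a leverage score and then averaging over the left-out sample is due to Forster and Warmuth (2002) in linear regression. The failure of linear predictors in that setting follows from Shamir (2015); see Mourtada, Vaškevičius and Zhivotovskiy (2021) for both results. Kan and Zhou (2007) shrink static portfolios to improve expected out-of-sample performance. Fei et al. (2020) use rare outcomes to prove exponential lower bounds for risk-sensitive RL. Our lower bounds also use the van Trees argument (Gill and Levit, 1995) and a refinement of the bound of Hansen and Jagannathan (1991).

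Section 2 formulates the control and learning problems. Section 3 proves the lower bounds. Section 4 constructs and analyzes the algorithm. Section 5 gives the example for linear policies, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries.

### 2.1. The No-Shorting Mean–Variance Problem under Regime Switching.

Fix $T>0$. Let $W$ be an $m$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\{1,\dots,L\}$, with initial law $\nu$ and generator $Q=(q_{ij})$, where $q_{ij}>0$ for $i\ne j$. We allow $L=1$. Expectations include the initial regime, as in Section 5 of ZLZ.

*Notation.*

- $|\cdot|$ is the Euclidean norm, and $\Pi_K$ is the projection onto a closed convex cone $K$;
- $\tau_i=\int_0^T\mathbb 1_{\{\alpha_t=i\}}dt$ is the time spent in regime $i$;
- $U(s)=9s/(9+s)$ for $s\ge0$, and $U(\infty)=9$.

**Assumption 1.** *In regime $i$, the volatility matrix $\sigma_i$ and the market price of risk $\rho_i$ are constant. The matrix $\sigma_i$ is invertible, and the excess return $\sigma_i\rho_i$ has positive entries.*

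A *market* is a tuple $(\nu,Q,\sigma,\rho)$ of this kind. Discounted wealth satisfies $dx_t=u_t^\top\sigma_{\alpha_t}(\rho_{\alpha_t}dt+dW_t)$, with $u_t\in\mathbb R^m_+$. For a multiplier $w>x_0$, the target problem of ZLZ is to minimize $\mathbb E(x_T-w)^2$. Put $y_t=(w-x_t)/(w-x_0)$ and $v_t=\sigma_{\alpha_t}^\top u_t/(w-x_0)$. The problem becomes that of minimizing
$$J(v)=\mathbb E y_T^2,\qquad y_t=1-\int_0^tv_r^\top dR_r,\qquad R_t=\int_0^t\rho_{\alpha_r}dr+W_t. \tag{1}$$
A *strategy* $v$ is a nonanticipative functional of $(R,\alpha)$ with $v_t\in K_{\alpha_t}$, where $K_i=\sigma_i^\top\mathbb R^m_+$. We set $J(v)=\infty$ unless $\mathbb E\int_0^T|v_t|^2dt<\infty$.

If $v_t=\phi_ty_t$, where $\phi$ is bounded and depends only on time and the regime path, then Itô's formula gives
$$\mathbb E[y_T^2\mid\alpha]=\exp\int_0^T\big(|\phi_t|^2-2\phi_t^\top\rho_{\alpha_t}\big)dt. \tag{2}$$
We call $v$ a *linear policy* if, in addition, $\phi_t=\phi(t,\alpha_t)$. These are the mean policies parameterized in ZLZ. Their second branch, for $x>w$, is never used because $y$ stays positive.

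By Hu, Shi and Xu (2022), as recalled in Section 3 of ZLZ, the optimal strategy is the linear policy with $\phi(t,i)=\mu_i:=\Pi_{K_i}\rho_i$. The optimal cost is
$$P=\mathbb Ee^{-A},\qquad A=\sum_i\tau_i|\mu_i|^2. \tag{3}$$
Let $\operatorname{SR}(v)=(\mathbb Ex_T-x_0)/\sqrt{\operatorname{Var}x_T}$, taken to be zero if the numerator is not positive or $J(v)=\infty$. Minimizing a quadratic in $c$ gives
$$\bar J(v):=\min_{c\ge0}J(cv)=\frac1{1+\operatorname{SR}(v)^2}. \tag{4}$$
Hence $P=1/(1+S^2)$, where $S$ is the slope of the efficient frontier.

### 2.2. The Learning Problem.

A *learner* knows $m,L,T$ and the matrices $\sigma_i$. It runs $N$ independent training episodes, observes the regime and its own wealth, and chooses positions adaptively and with no sign restriction. A position $v_t$ reveals $v_t^\top dR_t$, so only its direction matters. We therefore describe training by a unit vector $\zeta_t$ and the observation $dB_t=\zeta_t^\top dR_t$.

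Formally, the data consist of a random seed and the paths $(\alpha^k,B^k)_{k=1}^N$, and $\zeta$ is a predictable functional of the data. Under a reference law, the $B^k$ are independent Brownian motions, independent of the seed and the regimes. The law of the data has density
$$\mathcal L_\rho=\exp\sum_{k=1}^N\Big(\int_0^T\rho_{\alpha^k_t}^\top\zeta^k_t\,dB^k_t-\frac12\int_0^T(\rho_{\alpha_t^k}^\top\zeta_t^k)^2dt\Big) \tag{5}$$
with respect to this law. The learner returns a strategy $\hat v$, depending measurably on the data, for use in a fresh episode. For $p\in(0,1]$, define
$$\mathcal R_N(p)=\inf_{\text{learners}}\ \sup_{\text{markets with }P\le p}\big(\mathbb EJ(\hat v)-P\big). \tag{6}$$
Let $\mathcal R_N^{\rm lin}(p)$ be the same quantity for learners that return linear policies.

**Remark 2.1.**

- Training by Gaussian exploration, as in ZLZ, is a special case of this protocol.
- The returned strategy may watch all prices and keep learning during the fresh episode.
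- Neither $\mathcal R_N$ nor $\mathcal R_N^{\rm lin}$ depends on $T$. Replacing $(T,Q,\rho)$ by $(cT,Q/c,\rho/\sqrt c)$ only changes the unit of time.

Two elementary inequalities are needed for the upper bounds. The first handles the no-shorting constraint.

**Lemma 2.2.** *Let $K\subset\mathbb R^m$ be a closed convex cone, $\mu=\Pi_K\rho$, $\hat\mu=\Pi_K(\rho+\xi)$ and $g\in[0,1]$. Then*
$$|g\hat\mu|^2-2g\hat\mu^\top\rho\le-g(2-g)|\mu|^2-2g(1-g)\mu^\top\xi+\frac g{2-g}|\xi|^2.$$

*Proof.* The projections satisfy $\mu^\top\rho=|\mu|^2$, $\hat\mu^\top(\rho+\xi)=|\hat\mu|^2$ and $\mu^\top\hat\mu\ge\mu^\top(\rho+\xi)$. The left side therefore equals $-g(2-g)|\hat\mu|^2+2g\hat\mu^\top\xi$. With $z=\hat\mu-\mu$, we also have
$$|\hat\mu|^2=|z|^2+2\mu^\top\hat\mu-|\mu|^2\ge|z|^2+|\mu|^2+2\mu^\top\xi.$$
Substitute this, and use $2z^\top\xi-(2-g)|z|^2\le|\xi|^2/(2-g)$. ∎

For $\delta\in[0,1]$, define
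$$h(\delta)=\tfrac32\delta^2+\delta^3,\qquad b(\delta)=\tfrac32\delta^2-\delta^3,$$
$$\eta(\delta)=h(\delta)\big(1-\tfrac35\delta\big)=\delta^2+\delta^2(1-\delta)\big(\tfrac12+\tfrac35\delta\big). \tag{7}$$
The function $h$ increases from $0$ to $5/2$, while $0\le b\le1/2$ and $0\le\eta\le1$.

**Lemma 2.3.** *For $\delta\in[0,1]$ and $x>0$,*
$$\big(1-\tfrac23b(\delta)\big)^{-3/2}x^{1-\eta(\delta)}\le x+U(h(\delta)).$$

*Proof.* The case $\delta=0$ is trivial. Let $\delta>0$ and write $U=U(h)$, so that $1/U=1/h+1/9$. Put
$$\Phi=(1-\eta)^2+\frac{\eta^2}U=1-h\big(1-\tfrac9{25}\delta^2\big)+\tfrac{10}9\eta^2.$$
The weighted arithmetic–geometric mean inequality gives
$$x+U\ge\Big(\frac x{1-\eta}\Big)^{1-\eta}\Big(\frac U\eta\Big)^\eta,\qquad\Phi\ge(1-\eta)^{1-\eta}\Big(\frac\eta U\Big)^\eta,$$
read as limits when $\eta=1$. Thus $\Phi\cdot(x+U)\ge x^{1-\eta}$, and it suffices to show $\Phi\le(1-\frac23b)^{3/2}$.

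By Taylor's formula, $(1-\frac23b)^{3/2}\ge1-b+b^2/6$. Since $h-b=2\delta^3$, it remains to prove
$$2\delta^3+\tfrac16b^2\ge\tfrac9{25}\delta^2h+\tfrac{10}9\eta^2.$$
Divide by $\delta^4$ and put $t=1-\delta$. The two sides become
$$\frac2{1-t}+\frac16\Big(\frac12+t\Big)^2\ge2.04+2.16\,t+2.16\,t^2,$$
$$\frac9{25}\Big(\frac52-t\Big)+\frac{10}9\big(1+1.1t-0.6t^2\big)^2\le2.02+2.09\,t+1.35\,t^2,$$
where the last square was bounded by $(1+1.1t)^2$. ∎

## 3. Lower Bounds for the Learning Problem.

Throughout this section, $\sigma_i=I$ and $\rho_i\in(0,\infty)^m$, so that $\mu_i=\rho_i$. We first show that a strategy with small cost must contain an accurate estimate of $\rho$.

Fix a regime path $\alpha$. For any drift parameter $\rho$, let $\mathbb P^\rho$ be the conditional law of $R$. Put $J_\rho(v\mid\alpha)=\mathbb E^\rho y_T^2$, or $\infty$ if $v$ is not square integrable under $\mathbb P^\rho$.

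**Lemma 3.1.** *For each strategy $v$ and path $\alpha$, there are vectors $\bar v_i$, not depending on $\rho$, such that*
$$J_\rho(v\mid\alpha)\ge e^{-A}\Big(1+\sum_i\tau_i|\bar v_i-\rho_i|^2\Big),\qquad A=\sum_i\tau_i|\rho_i|^2. \tag{8}$$
*Moreover, for any $\rho$ and $\rho'$,*
$$\sqrt{J_\rho(v\mid\alpha)J_{\rho'}(v\mid\alpha)}\ge\exp\Big(-\sum_i\tau_i\big(\tfrac38|\rho_i|^2+\tfrac38|\rho_i'|^2+\tfrac14\rho_i^\top\rho_i'\big)\Big). \tag{9}$$

*Proof.* Let $\bar v_i=\tau_i^{-1}\mathbb E^0\int_0^T\mathbb 1_{\{\alpha_t=i\}}v_t\,dt$ when this is defined, and $\bar v_i=0$ otherwise. Write $Z_\rho=d\mathbb P^\rho/d\mathbb P^0$ and $R^i=\int_0^T\mathbb 1_{\{\alpha_t=i\}}dR_t$.

We may assume that the costs are finite. Since $1/Z_\rho$ has all moments, Hölder's inequality puts $(\int_0^T|v_t|^2dt)^{1/2}$ in $L^{3/2}(\mathbb P^0)$. By the Burkholder–Davis–Gundy inequality, $y$ is a $\mathbb P^0$-martingale with supremum in $L^{3/2}$. Consequently,
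$$\mathbb E^0y_T=1,\qquad\mathbb E^0[y_TR^i]=-\tau_i\bar v_i.$$

The constant $1$ and the coordinates of $(R^i+\tau_i\rho_i)/\sqrt{\tau_i}$, for $\tau_i>0$, are orthonormal in $L^2(\mathbb P^{-\rho})$. The corresponding coefficients of $y_T/Z_{-\rho}$ are $1$ and the coordinates of $\sqrt{\tau_i}(\rho_i-\bar v_i)$. Its squared norm is $e^AJ_\rho(v\mid\alpha)$, because $Z_\rho Z_{-\rho}=e^{-A}$. Bessel's inequality gives (8).

For (9), Hölder's inequality yields
$$1=\mathbb E^0y_T\le\big(\mathbb E^0Z_\rho y_T^2\big)^{1/4}\big(\mathbb E^0Z_{\rho'}y_T^2\big)^{1/4}\big(\mathbb E^0(Z_\rho Z_{\rho'})^{-1/2}\big)^{1/2}.$$
The last expectation is a lognormal mean, equal to the reciprocal of the right side of (9). ∎

Our hard markets use the chain that is redrawn from $\nu$ at rate $\omega/T$, so that $q_{ij}=\omega\nu_j/T$. It is stationary, and for every regime $i$ and set of regimes $\mathcal I$,
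$$\mathbb E\tau_i=T\nu_i,\qquad\mathbb P(\tau_i=T)\ge\nu_ie^{-\omega},\qquad\mathbb P(\alpha\text{ visits }\mathcal I)\le(1+\omega)\nu(\mathcal I). \tag{10}$$

**Theorem 3.2.** *For all $m,L\ge1$ and $p\in(0,1]$,*
$$\liminf_{N\to\infty}N\mathcal R_N(p)\ge m^2(L-1+p). \tag{11}$$
*If $L\ge2$ and $n=m^2(L-1)$, then for every $N\ge1$,*
$$\mathcal R_N(p)\ge\frac{e^{-2}\,n}{N+12\pi^2n/p}. \tag{12}$$

*Proof.* We derive a Bayesian bound and then choose its parameters.

*1. Estimation error.* Let $\mathcal C_i\subset(0,\infty)^m$ be an open cube of side $a_i$ on which $T|\rho_i|^2\le H_i$. Give all coordinates of $\rho\in\prod_i\mathcal C_i$ independent priors. For a coordinate of $\rho_i$, use a translate of the density $(2/a_i)\sin^2(\pi x/a_i)$ on $(0,a_i)$, whose Fisher information is $4\pi^2/a_i^2$. Denote the joint prior density by $f$.

Let $\tilde\rho_i$ be any estimator. Projecting it onto the closure of $\mathcal C_i$ does not increase its error, so we may assume it is bounded. Integration by parts in $\rho_i$ gives, under the joint law of $\rho$ and the data,
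$$\mathbb E\big[(\tilde\rho_i-\rho_i)^\top\nabla_{\rho_i}\log(f\mathcal L_\rho)\big]=m.$$
By (5),
$$\nabla_{\rho_i}\log\mathcal L_\rho=\sum_k\int_0^T\mathbb 1_{\{\alpha_t^k=i\}}\zeta_t^k\big(dB_t^k-\rho_i^\top\zeta_t^kdt\big).$$
Given $\rho$, this vector has mean zero and second moment $NT\nu_i$, whatever the training rule. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E|\tilde\rho_i-\rho_i|^2\ge\frac{m^2}{NT\nu_i+4\pi^2m/a_i^2}.$$

*2. Excess cost.* By (8), the conditional excess cost is nonnegative on every regime path. On the constant path $\alpha\equiv i$, the vector $\bar v_i$ associated with $\hat v$ is a function of the data, so Step 1 applies to it. Using (10), the prior average of $\mathbb EJ(\hat v)-P$ is at least
$$\sum_i\frac{m^2e^{-\omega-H_i}}{N+4\pi^2m/(a_i^2T\nu_i)}. \tag{13}$$
Also, (10) implies
$$P\le e^{-T|\rho_1|^2}+(1+\omega)(1-\nu_1). \tag{14}$$

*3. Choice of parameters.* For (11), fix $\omega\in(0,p/3)$ and a positive law $\nu$ with $\nu_1\ge1-\omega$. Choose $\mathcal C_1$ so that $p-3\omega\le e^{-T|\rho_1|^2}\le p-2\omega$ on it. Choose the other cubes with $H_i=\omega$. Then $P\le p$ by (14), and (13) gives
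$$\liminf_{N\to\infty}N\mathcal R_N(p)\ge m^2e^{-\omega}\big(p-3\omega+(L-1)e^{-\omega}\big).$$
Now let $\omega\downarrow0$.

For (12), take $\omega=1$. For $i\ge2$, take $\nu_i=p/(3(L-1))$ and $\mathcal C_i=(0,a_i)^m$ with $ma_i^2T=1=H_i$. Choose $\mathcal C_1$ so that $e^{-T|\rho_1|^2}\le p/3$ on it. Again $P\le p$, and the terms $i\ge2$ of (13) sum to the right side of (12). ∎

The next theorem shows that even a rough approximation is expensive. It concerns $\bar J$, so it does not depend on how the multiplier is chosen.

**Theorem 3.3.** *Let $m,L\ge2$, $T\ge1$ and $1\le N<e^T$. There are two markets with the same $(\nu,Q)$, and with $\sigma_i=I$, $|\rho_i|\le1$ and $P\le\frac32e^{-T}$, such that every learner satisfies*
$$\mathbb E\,\frac1{1+\operatorname{SR}(\hat v)^2}\ge\frac{e^{-3T/4}N^{-1/4}}{700} \tag{15}$$
*in one of them. The initial regime can be made deterministic if the right side is divided by $eT$.*

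*Proof.* Write $\Delta=e^{-3T/4}N^{-1/4}$, and mark the second market by a prime.

*1. The markets.* Use (10) with $\omega=1$ and $\nu_2=1/(4N)$. For $i\ne2$, let $\rho_i=\rho_i'$ be a positive unit vector. Since $m\ge2$, we can choose positive vectors with
$$T|\rho_2|^2=T|\rho_2'|^2=T-\log N,\qquad T\rho_2^\top\rho_2'\le1.$$
As $\mathbb P(\tau_2>0)\le1/(2N)$, both markets have $P\le e^{-T}+\frac1{2N}Ne^{-T}=\frac32e^{-T}$. Applying (9) on the path $\alpha\equiv2$, we find that every strategy satisfies
$$J(v)+J'(v)\ge\frac2{4eN}\,e^{-1/4}(Ne^{-T})^{3/4}\ge\frac\Delta7. \tag{16}$$

*2. Rescaling.* We claim that $\bar J(v)+\bar J'(v)\ge\Delta/168$. We may assume that both terms are at most $1/8$. Put $G=1-y_T$ and $\bar G=\mathbb E[G\mid\tau_2=0]$. The number $\bar G$ is the same in both markets.

Let $c$ attain the minimum in (4) in the first market. Since $\mathbb P(\tau_2=0)\ge1/2$, Jensen's inequality gives $(1-c\bar G)^2\le2\bar J(v)$. In particular, $c\bar G\ge1/2$. Hence
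$$\|1-G/\bar G\|_{L^2}\le2\big(\|1-cG\|_{L^2}+|1-c\bar G|\big)\le2(1+\sqrt2)\,\bar J(v)^{1/2}.$$
Thus $J(v/\bar G)\le24\bar J(v)$, and likewise in the second market. The claim follows from (16) applied to $v/\bar G$.

*3. Training data.* With probability at least $1/2$, no training episode visits regime $2$. By (5), the two laws of the data agree on this event. The expectations of $\bar J(\hat v)$ and $\bar J'(\hat v)$ in their respective markets therefore sum to at least $\Delta/336$. This proves (15).

*4. Deterministic start.* Keep $Q$ and start in regime $1$. The bound on $\mathbb P(\tau_2>0)$ still holds. In Step 1, use the paths whose only jump is from $1$ to $2$ during $[0,1]$. They have probability at least $1/(4eNT)$, and their time in regime $1$ reduces (9) by a factor of at most $e$. So (16) holds with $\Delta/(eT)$ in place of $\Delta$, and Steps 2 and 3 are unchanged. ∎

**Remark 3.4.** Let $m,L\ge2$ and $T,\Gamma\ge1$. By (15), a learner that guarantees $\mathbb E\bar J(\hat v)\le\Gamma P$ whenever all $|\rho_i|\le1$ needs $N\ge e^T/(1050\,\Gamma)^4$. Both theorems hold even if the learner is told $(\nu,Q)$. They also apply to the time-dependent model of ZLZ, which contains these markets and puts no positive lower bound on the transition rates.

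## 4. A Continuous-Time Learning Algorithm.

The algorithm has two parameters, $\bar m>m$ and $\kappa\in[0,1/10]$. It estimates each $\rho_i$ directly and makes no use of $Q$.

### 4.1. Exploration and Estimation.

The total training time $\Lambda_i$ in regime $i$ is not known in advance, so we share it among the coordinates on a geometric schedule. Put $a=(\bar m/m)^{1/m}>1$. Suppose that the current regime is $i$ and that the training time accumulated in it lies in $(a^n,a^{n+1}]$, where $n\in\mathbb Z$. We then take $\zeta_t$ to be the $l$-th coordinate vector, where $l\equiv n\pmod m$.

Let $t_l(\Lambda)$ be the time given to coordinate $l$ out of a total $\Lambda$. With indices modulo $m$, we have $t_{l+j}(\Lambda)=a^jt_l(a^{-j}\Lambda)\le a^mt_l(\Lambda)$ for $0\le j<m$. Summing over $j$ gives $t_l(\Lambda)\ge\Lambda/\bar m$.

Estimate the $l$-th coordinate of $\rho_i$ by the average slope of $B$ over the first $\Lambda_i/\bar m$ units of time given to it. Conditionally on the regime paths, the errors are independent, and
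$$\xi_i:=\hat\rho_i-\rho_i\sim\mathcal N(0,c_iI),\qquad c_i=\bar m/\Lambda_i. \tag{17}$$
Put $\hat\mu_i=\Pi_{K_i}\hat\rho_i$, with $\hat\mu_i=0$ if $\Lambda_i=0$.

For $L=1$, nothing more is needed. By (2), (17) and Lemma 2.2 with $g=1$, the linear policy $\phi=\hat\mu_1$ satisfies
$$\mathbb EJ(\hat v)\le P\,\mathbb Ee^{T|\xi_1|^2}=P\,(1-2\bar m/N)^{-m/2},\qquad N>2\bar m. \tag{18}$$
For $m\ge2$, this is at most $2P$ once $N\ge2m\bar m$, whatever the horizon.

### 4.2. Policy Shrinkage.

With several regimes, we compare the time spent in each regime during execution with the time for which it was observed in training. Define the clock $s_t\in[0,\infty]$ and the level $\delta_t\in[0,1]$ by
$$s_t=m\bar m\int_0^t\frac{dr}{\Lambda_{\alpha_r}},\qquad h(\delta_t)=\min\{s_t,5/2\}. \tag{19}$$
The position is reduced as the clock advances:
$$\hat v_t=g_t\,\hat\mu_{\alpha_t}\,y_t,\qquad g_t=\begin{cases}1,&\delta_t\le\kappa,\\1-\delta_t,&\delta_t>\kappa.\end{cases} \tag{20}$$
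This strategy never sells short, since $y_t>0$ and $\hat\mu_i\in K_i$.

> **Algorithm 1.** Portfolio learning with an occupation clock.
>
> 1. Run $N$ episodes with the geometric schedule, and record the times $\Lambda_i$.
> 2. Compute the estimates $\hat\rho_i$ and their projections $\hat\mu_i$.
> 3. Return the strategy (19)–(20).

Let $F$ be the conditional expectation of $y_T^2$ given the regime paths of all $N+1$ episodes. Write $s=s_T$ and $\delta=\delta_T$.

**Lemma 4.1.** *Let $m\ge3$. Then*

(a) $F\le e^{-A}+(1+5\kappa)U(s)$;

(b) $F\le e^{-A}+(1+5\kappa)U(s)e^{-A}$ *if* $\delta\le\kappa$;

(c) $F\le1.85\exp\big(-\int_0^Tg_t|\mu_{\alpha_t}|^2dt\big)$.

*Proof.* *1. A Gaussian integral.* In a regime with $\Lambda_i=0$, we have $g_t=0$ almost everywhere, so such regimes are omitted from the sums and products below. Put
$$\beta_i=\int_0^T\mathbb 1_{\{\alpha_t=i\}}\frac{g_t}{2-g_t}dt,\qquad\gamma_i=\int_0^T\mathbb 1_{\{\alpha_t=i\}}g_t(1-g_t)dt.$$
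We have $ds_t=mc_{\alpha_t}dt$ and $h'(r)=3r(1+r)$. Changing variables from $t$ to $r=\delta_t$ gives
$$m\sum_ic_i\beta_i\le b_*:=b(\delta)+2\min\{\delta,\kappa\}^3\le0.502,$$
$$m\sum_ic_i\gamma_i\le\int_0^\delta3r^2(1-r^2)\,dr\le\min\{\delta^3,2/5\}.$$
By (2), Lemma 2.2 and (17),
$$\begin{aligned}F&\le e^{-\int_0^Tg_t(2-g_t)|\mu_{\alpha_t}|^2dt}\prod_i\mathbb E_{\xi_i}\exp\big(\beta_i|\xi_i|^2-2\gamma_i\mu_i^\top\xi_i\big)\\&=e^{-\int_0^Tg_t(2-g_t)|\mu_{\alpha_t}|^2dt}\prod_i(1-2c_i\beta_i)^{-m/2}\exp\frac{2c_i\gamma_i^2|\mu_i|^2}{1-2c_i\beta_i}.\end{aligned}$$
Since $m\ge3$, we have
$$\prod_i(1-2c_i\beta_i)^{-m/2}\le\Big(1-\frac{2b_*}m\Big)^{-m/2}\le M:=\Big(1-\frac23b_*\Big)^{-3/2}\le1.85,$$
$$\frac{2c_i\gamma_i}{1-2c_i\beta_i}\le\frac{2\min\{\delta^3,2/5\}}{3-2b_*}\le\lambda:=\min\{1,\,1.1\,\delta^3\}.$$
It follows that
$$F\le M\exp\Big(-\int_0^T\chi_t|\mu_{\alpha_t}|^2dt\Big),\qquad\chi_t=g_t(2-g_t)-\lambda g_t(1-g_t). \tag{21}$$

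*2. The three bounds.* As $\lambda\le1$, we have $\chi_t\ge g_t$, which proves (c).

If $\delta\le\kappa$, then $\chi\equiv1$ and $b_*=s\le2\kappa^2$. Hence $M-1\le s/(1-s)\le(1+5\kappa)U(s)$. This proves (b), and also (a) in this case.

Now let $\delta>\kappa$. Since $\delta_t\le\delta$ and $\lambda\le1.1\,\delta^3\le\delta(\frac12+\frac35\delta)$, formula (7) gives
$$1-\chi_t\le(1-\lambda)\delta_t^2+\lambda\delta_t\le\delta^2+\lambda\delta(1-\delta)\le\eta(\delta).$$
The derivative of $x\mapsto(1-\frac23x)^{-3/2}$ is at most $3$ on $[0,0.502]$, so $M\le(1-\frac23b(\delta))^{-3/2}+6\kappa^3$. By (21) and Lemma 2.3 with $x=e^{-A}$,
$$F\le e^{-A}+U(h(\delta))+6\kappa^3.$$
Finally, $U(s)\ge U(h(\delta))\ge U(h(\kappa))\ge1.4\,\kappa^2$, and (a) follows. ∎

### 4.3. The Minimax Excess Cost.

**Theorem 4.2.** *Let $m\ge3$, $L\ge1$ and $p\in(0,1]$.*

(i) *In every market and for every $N\ge1$, Algorithm 1 with $\kappa=0$ satisfies $\mathbb EJ(\hat v)-P\le m\bar mL/(N+1)$. Consequently,*
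$$\mathcal R_N(p)\le\frac{m^2L}{N+1}.$$

(ii) *We have*
$$\lim_{N\to\infty}N\mathcal R_N(p)=m^2(L-1+p).$$

*Proof.* *1. Leaving one episode out.* Let $\ell_i=\tau_i/(\tau_i+\Lambda_i)$, with $0/0=0$. For a set $\mathcal I$ of regimes, put $r=\sum_{i\in\mathcal I}\tau_i/\Lambda_i$. These regimes contribute $m\bar mr$ to the clock. Since $m\bar m\ge9$,
$$U(m\bar mr)\le m\bar m\frac r{1+r}\le m\bar m\sum_{i\in\mathcal I}\ell_i, \tag{22}$$
where $r/(1+r)=1$ if $r=\infty$.

The quantity $F$ is a function of the execution path and the times $\Lambda_i$. Number the $N+1$ regime paths by $k=0,\dots,N$. We attach a superscript $k$ to a quantity when path $k$ is used for execution and the others for training. The paths are independent and identically distributed, so
$$(N+1)\big(\mathbb EJ(\hat v)-P\big)=\mathbb E\sum_k\big(F^k-e^{-A^k}\big). \tag{23}$$
Moreover, $\sum_k\ell_i^k\le1$ for each $i$. Put $C=(1+5\kappa)m\bar m$. By Lemma 4.1(a) and (22), the sum in (23) is at most $CL$. Taking $\kappa=0$ and then $\bar m\downarrow m$ proves (i).

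For (ii), fix $\kappa>0$ and let $\bar P=(N+1)^{-1}\sum_ke^{-A^k}$. We show that, for all regime paths,
$$\sum_k\big(F^k-e^{-A^k}\big)\le C(L-1+\bar P)+o(1). \tag{24}$$
Here and below, $o(1)$ denotes a deterministic null sequence in $N$ that depends only on $m,\bar m,L$ and $\kappa$.

*2. One regime is cheap to learn.* Call regime $i$ *heavy* if $|\mu_i|^2\Lambda_i^k\ge\sqrt N$ for every $k$. Put $\tilde A^k=\sum_{i\text{ heavy}}|\mu_i|^2\tau_i^k$. A regime that is not heavy satisfies $\sum_k\min\{1,|\mu_i|^2\tau_i^k\}\le1+\sqrt N$. Hence
$$\frac1{N+1}\sum_ke^{-\tilde A^k}\le\bar P+o(1).$$
If no regime is heavy, then $\bar P\ge1-o(1)$, and (24) follows from Step 1.

Otherwise, Chebyshev's sum inequality for the oppositely ordered sequences $\tilde A^k$ and $e^{-\tilde A^k}$ gives
$$\sum_k\tilde A^ke^{-A^k}\le\sum_k\tilde A^ke^{-\tilde A^k}\le(\bar P+o(1))\sum_k\tilde A^k.$$
Expand the first and last sums over the heavy regimes. Since $\ell_i^k=\tau_i^k/\sum_{k'}\tau_i^{k'}$, some heavy regime $j$ satisfies
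$$\sum_k\ell_j^ke^{-A^k}\le\bar P+o(1). \tag{25}$$

*3. Episodes without shrinkage.* If $\delta^k\le\kappa$, then Lemma 4.1(b) and (22) give
$$F^k-e^{-A^k}\le C\Big(\ell_j^ke^{-A^k}+\sum_{i\ne j}\ell_i^k\Big). \tag{26}$$

*4. The remaining episodes.* By (22), at most $m\bar mL/U(h(\kappa))$ indices $k$ have $\delta^k>\kappa$. We claim that each of them satisfies
$$F^k-e^{-A^k}\le C\sum_{i\ne j}\ell_i^k+o(1). \tag{27}$$
Drop the superscript $k$. If $\tau_j\le N^{-1/4}\Lambda_j$, then $\ell_j\le N^{-1/4}$, and the claim follows from Lemma 4.1(a) and (22). Otherwise, let $t_0$ be the first time at which the episode has spent $N^{-1/4}\Lambda_j$ in regime $j$.

If $s_{t_0}\le2.45$, then $g_t\ge g_*:=1-h^{-1}(2.45)>0$ on $[0,t_0]$. Since $j$ is heavy, Lemma 4.1(c) gives $F\le1.85\exp(-g_*N^{1/4})=o(1)$.

If $s_{t_0}>2.45$, then the regimes other than $j$ contribute at least $2.45-m\bar mN^{-1/4}$ to the clock. For large $N$ this exceeds $2.4$. By (22) and Lemma 4.1(c),
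$$C\sum_{i\ne j}\ell_i\ge U(2.4)>1.89>F.$$
This proves (27).

*5. Conclusion.* Summing (26) and (27), and using (25), gives (24). Since $\mathbb E\bar P=P\le p$, equation (23) yields $\limsup_NN\mathcal R_N(p)\le C(L-1+p)$. Let $\kappa\downarrow0$ and $\bar m\downarrow m$, and combine the result with (11). ∎

**Remark 4.3.** Let $m\ge3$.

- Taking $p=1$ in (ii) shows that the constant $m^2L$ in (i) cannot be lowered.
- Fix $S$ and put $p=1/(1+S^2)$. As $\varepsilon\downarrow0$, the least $N$ with $\mathcal R_N(p)\le\varepsilon p$ is asymptotic to
$$\frac{m^2}{\varepsilon}\big(L+(L-1)S^2\big).$$
- If all $|\rho_i|\le1$, then $P\ge e^{-T}$. By (i), $m\bar mLe^T$ episodes give $\mathbb E\bar J(\hat v)\le2P$. The order $e^T$ in Remark 3.4 is therefore sharp.
- The proof of (i) uses neither the Markov property nor the sign of the excess returns. It applies to any closed convex cones $K_i$ and any regime process with $L$ values that is independent of $W$.

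## 5. An Example for Linear Feedback Policies.

The strategy (20) remembers how long each regime has lasted, although the optimal strategy does not. For $L=1$ such memory is unnecessary, because (11) and (18) give $N\mathcal R_N^{\rm lin}(p)\to m^2p$. We now show that a second regime forces the learner to leave the linear class.

**Theorem 5.1.** *Let $m\ge1$, $L\ge2$ and $\varepsilon\in(0,1/4)$. There are $c,T_0>0$, depending only on $\varepsilon$, with the following property. For each $T\ge T_0$, there are two markets with $\sigma_i=I$, $|\rho_i|\le1$, $q_{ij}\le1$ and $P\le\varepsilon$, such that every learner returning a linear policy after $N\le cT$ episodes has*
$$\mathbb EJ(\hat v)\ge1-3\varepsilon\ \text{ in the first market}\qquad\text{or}\qquad\mathbb EJ(\hat v)\ge e^{cT}\ \text{ in the second.}$$
*Consequently, $\mathcal R_N^{\rm lin}(p)=1$ for all $N\ge1$ and $p\in(0,1]$.*

*Proof.* Choose $k>1$ with $\frac32e^{-k/3}\le\varepsilon$, and put $\lambda=\varepsilon/(6k)$. Assume $T\ge k/\lambda^2$, which also implies $T\ge1/\varepsilon$.

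*1. The markets.* We index the first market by $\theta=1$ and the second by $\theta=\lambda$. Regime $2$ has initial probability $k/T$ and is entered at rate $k/T$ from each other regime. It is left at total rate $\theta^2$, divided equally among the destinations. The other initial probabilities are equal, and any remaining transition rates are $1$. With $\iota=m^{-1/2}(1,\dots,1)^\top$, set
$$\rho_2=\theta\iota,\qquad\rho_i=\iota/T\quad(i\ne2).$$
Thus the profitable spells are short and strong in the first market, and long and weak in the second.

Let $f(2)=1$ and $f(i)=3/2$ for $i\ne2$. The process
$$f(\alpha_t)\exp\Big(\frac{kt}{3T}-\theta^2\int_0^t\mathbb 1_{\{\alpha_r=2\}}dr\Big)$$
has zero drift outside regime $2$. In regime $2$, its drift has the sign of $k/(3T)-\theta^2/2<0$. It is therefore a supermartingale, and $P\le\mathbb Ee^{-\theta^2\tau_2}\le\frac32e^{-k/3}\le\varepsilon$ in both markets.

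*2. No linear policy suits both markets.* For a linear policy, define $D\ge0$ by $D^2=T^{-1}\int_0^T|\phi(t,2)|^2dt$.

In the first market, the forward equation gives $\mathbb P(\alpha_t=2)\le k/T$ for all $t$. The integrand in (2) is at least $-2|\phi(t,2)|$ in regime $2$ and at least $-1/T^2$ elsewhere. Using $e^x\ge1+x$, we obtain
$$J\ge1-1/T-2kD\ge1-2\varepsilon\qquad\text{if }D<3\lambda. \tag{28}$$
In the second market, the path $\alpha\equiv2$ has probability $(k/T)e^{-\lambda^2T}$. Hence
$$J\ge\frac kTe^{T(D^2-2\lambda D-\lambda^2)}\ge\frac kTe^{2\lambda^2T}\qquad\text{if }D\ge3\lambda. \tag{29}$$

*3. The information in the data.* Let $\mathbb P_\theta$ be the law of the data. The markets differ only in the exit rates and the drift of regime $2$, and $\mathbb E_1\tau_2\le k$. The likelihood ratio of the two chains, together with (5), gives
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_\lambda)\le Nk\Big(\log\lambda^{-2}-1+\lambda^2+\tfrac12(1-\lambda)^2\Big)\le2Nk\log(1/\lambda).$$
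This bound does not grow with $T$.

Let $E$ be the event that the returned policy has $D\ge3\lambda$. If $\mathbb P_1(E)<\varepsilon$, then (28) gives $\mathbb E_1J\ge1-3\varepsilon$. Otherwise, the data-processing inequality gives
$$\varepsilon\log\frac1{\mathbb P_\lambda(E)}\le2Nk\log(1/\lambda)+\log2.$$
Take $c=\varepsilon\lambda^2/(4k\log(1/\lambda))$, so that $c\le\lambda^2$. For $N\le cT$, we get $\mathbb P_\lambda(E)\ge2^{-1/\varepsilon}e^{-\lambda^2T/2}$. By (29),
$$\mathbb E_\lambda J\ge\frac kT\,2^{-1/\varepsilon}e^{3\lambda^2T/2}\ge e^{cT}$$
for all sufficiently large $T$.

*4. The minimax value.* Fix $N$ and $p$, and let $\varepsilon\le p$. By Remark 2.1, we may take $T$ as large as we wish. Thus $\mathcal R_N^{\rm lin}(p)\ge1-4\varepsilon$ for every small $\varepsilon$. The policy $\phi=0$ gives $\mathcal R_N^{\rm lin}(p)\le1$. ∎

**Remark 5.2.** Theorem 5.1 concerns the expected cost for a given multiplier. The loss in the second market may come from training samples of very small probability. The theorem therefore does not exclude a high-probability guarantee for linear policies, or convergence of the ZLZ algorithm in a fixed market.

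## 6. Conclusions.

Regime switching leaves the form of the optimal no-shorting policy unchanged, but it can make that policy exponentially harder to learn. With observed regimes, known volatilities, coefficients constant within regimes and at least three assets, the asymptotic sample size at Sharpe ratio $S$ grows by exactly the factor $L+(L-1)S^2$. The matching algorithm reduces its position when the current episode spends too long in poorly sampled regimes. For $L\ge2$ and a given multiplier, no learner confined to linear feedback policies has a comparable uniform guarantee on the expected cost.

Three questions remain open. The lower bound (11) holds for $m=1,2$, but we have matched it in those dimensions only when $L=1$. We do not know the sharp high-probability sample complexity of linear policies. Finally, Algorithm 1 estimates the risk premia, and it would be useful to know whether an actor–critic scheme equipped with the clock (19) can attain the same constant.
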